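# How Much Must an Embedding Retain in Conditional Independence Testing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual correlation test that conditions on an embedding of $Z$ does not need the embedding to be mean-sufficient. It is enough that the discarded parts of the two regressions are uncorrelated (Thams and Lundborg, 2026). We determine how much smaller this allows an embedding to be. Let one embedding serve the tests on the edges of a graph $G$, and let $\iota$ be the largest number of positive eigenvalues of a weighted adjacency matrix of $G$. In Gaussian linear models, the worst-case dimension of an unbiased embedding is exactly $\iota$, even if the embedding is nonlinear and tailored to the distribution. Over distributions with bounded regressions, the best embedding with $k$ values has worst-case bias of order $k^{-2/\iota}$, and validity at sample size $n$ has a threshold at $n^{\iota/4}$ values. Compared with mean-sufficiency, the worst-case dimension and number of bits can at most be halved. The bits are halved already for one pair of variables. For $m$ variables, the largest saving in dimension is a factor $2-\Theta(\log\log m/\log m)$.

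## 1 Introduction

When the conditioning variable $Z$ of a conditional independence (CI) test is a text or an image, it is usually replaced by an embedding. What the embedding discards then acts as a confounder. Simnacher et al. (2026) exclude this by assuming that the embedding is sufficient, or mean-sufficient, for one of the two tested variables. Thams and Lundborg (2026) show that a residual correlation test needs less: the embedding may miss part of both regressions, provided that the missed parts are uncorrelated. They leave open how to adapt embeddings so that the tests become valid.

We ask what the best such adaptation can achieve. Since an embedding is typically computed once and reused, we let it serve a family of tests.

**Example 1.1.** Let $Z$ be a post, let $X_1,X_2,X_3$ be scores of the reactions to it, and let $F_i=\mathbb E[X_i\mid Z]\in[-1,1]$. Write $\Delta_i$ for the part of $F_i$ that an embedding discards. The residual covariance of $X_1$ and $X_2$ has bias

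$$\mathbb E[\Delta_1\Delta_2]=\tfrac14\mathbb E[(\Delta_1+\Delta_2)^2]-\tfrac14\mathbb E[(\Delta_1-\Delta_2)^2].$$

Aiming at mean-sufficiency, one would round $F_1$ to $k$ levels, which guarantees a bias of $O(1/k)$. Rounding $F_1+F_2$ instead bounds the bias above by $k^{-2}$, and rounding $F_1-F_2$ bounds it below by $-k^{-2}$. A suitably weighted coin flip between these two embeddings therefore has absolute bias at most $k^{-2}$.

Such cancellation has limits. If all three pairs are tested and $F_1+F_2+F_3$ is constant, the three biases sum to $-\frac12\sum_i\mathbb E[\Delta_i^2]$. They vanish only if no part of any regression is discarded.

Both halves of the example study a weighted sum of biases, which is a quadratic form in the discarded parts. We show that the number of positive eigenvalues of such forms is the only obstruction to cancellation.

Section 2 defines the bias of a family of tests and the relevant graph parameters. Section 3 gives matching upper and lower bounds on the dimension and the number of values of an embedding. Section 4 determines the largest possible saving over mean-sufficiency.

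### 1.1 Related work

**CI testing and embeddings.** The residual correlation test builds on the Generalised Covariance Measure (GCM) of Shah and Peters (2020). The bias identity (1) and the notion of an insufficiency tolerance are due to Thams and Lundborg (2026). Their results, like those of Simnacher et al. (2026), assess a given embedding, whereas we optimize over embeddings of a given size.

**Factor analysis and covariance loss.** When all pairs among $m$ variables are tested and the embedding is linear, our dimension problem is minimum rank factor analysis. Its worst case, $m-1$, is classical and goes back to Reiersøl (see Ning et al., 2015). Boedihardjo et al. (2021) and Jain et al. (2022) bound the whole covariance matrix lost by conditioning on $k$ cells, uniformly in the dimension. In fixed dimension $m$, controlling the whole matrix is ordinary vector quantization, with rate $k^{-2/m}$. We control only the tested entries and obtain a faster, optimal rate for every graph.

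**Inertia of graphs.** For a graph on $m$ vertices, $m-\iota$ is the inertia bound on the independence number (Cvetković, 1971). Kwan and Wigderson (2023) showed that it can be far from tight; see also Tang et al. (2025) and Chen and Zhang (2026). Combined with our Theorem 3.2, their result for girth five gives a saving approaching $4/3$. To reach $2$, we follow their strategy of matrix scaling and moments, with a different scaling.

### 1.2 Notation

Let $X=(X_1,\dots,X_m)$ be square integrable, and let $G$ be a simple graph on $\{1,\dots,m\}$ with edge set $E\ne\emptyset$. The hypotheses of interest are $H_{ij}\colon X_i\perp\!\!\!\perp X_j\mid Z$ for $ij\in E$. An embedding is a measurable map $\psi$, with value $V=\psi(Z,U)$, where $U$ is noise independent of $(X,Z)$. It may be chosen with knowledge of the distribution. Put

$$F:=\mathbb E[X\mid Z],\qquad \Delta_\psi:=F-\mathbb E[X\mid V],\qquad D_\psi:=\mathbb E[\Delta_\psi\Delta_\psi^\top]=\mathbb E[\operatorname{Cov}(F\mid V)].$$

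We write $\sigma_\psi^2(X_i):=\mathbb E[\operatorname{Var}(X_i\mid V)]$, use the subscript $\mathrm{id}$ when $V=Z$, and assume $\sigma_{\mathrm{id}}(X_i)>0$. For a symmetric matrix $A$, let $n_+(A)$ be its number of positive eigenvalues, $\|A\|_1:=\sum_{i,j}|A_{ij}|$ and $\langle A,D\rangle:=\operatorname{tr}(AD)$. Appendix A contains the proofs.

## 2 Bias over a family of tests

### 2.1 Definitions and examples

Since $X-F$ has mean zero given $(Z,U)$,

$$\mathbb E[\operatorname{Cov}(X\mid V)]=\mathbb E[\operatorname{Cov}(X\mid Z)]+D_\psi. \tag{1}$$

**Definition 2.1 (Bias and insufficiency).** With $D=D_\psi$, let

$$b(\psi):=\max_{ij\in E}\frac{|D_{ij}|}{\sigma_\psi(X_i)\sigma_\psi(X_j)},\qquad s(\psi):=\max_{ij\in E}\frac{\sqrt{D_{ii}D_{jj}}}{\sigma_\psi(X_i)\sigma_\psi(X_j)}.$$

We call $\psi$ *unbiased* if $b(\psi)=0$ and *edgewise mean-sufficient* if $s(\psi)=0$.

In the notation of Thams and Lundborg, the two ratios are $|\lambda|\sqrt{R_\psi^2(X_i)R_\psi^2(X_j)}$ and $\sqrt{R_\psi^2(X_i)R_\psi^2(X_j)}$. Thus $b(\psi)$ is the largest absolute residual correlation when all hypotheses hold, and $s(\psi)$ is the smallest tolerance that is valid for all tests. We have $s(\psi)=0$ exactly when each edge has an endpoint $i$ with $\mathbb E[X_i\mid V]=\mathbb E[X_i\mid Z]$. By (1), an unbiased embedding preserves the tested covariances under alternatives as well.

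**Definition 2.2 (Graph parameters).** Let $\mathcal A_G$ be the space of real symmetric matrices with $A_{ij}=0$ whenever $ij\notin E$, in particular on the diagonal. Let

$$\iota:=\max_{A\in\mathcal A_G}n_+(A).$$

Let $\tau$ be the smallest size of a vertex cover, that is, a set of vertices meeting every edge. Let $\tau^*$ be the minimum of $\sum_ix_i$ over fractional covers, that is, vectors $x\ge0$ with $x_i+x_j\ge1$ on every edge.

**Proposition 2.3 (Ordering).** For every graph, $\tau^*\le\iota\le\tau\le2\tau^*$.

These inequalities are elementary, and the middle one is the inertia bound.

**Example 2.4.**

(a) If variables in one group are tested against variables in another, then $G$ is bipartite, and $\tau^*=\iota=\tau$ by König's theorem. For a single pair, all three equal one.

(b) If all pairs are tested, then $\tau^*=m/2$ and $\iota=\tau=m-1$, as the matrix $I-\mathbf 1\mathbf 1^\top$ shows.

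### 2.2 Mixing embeddings

A *mixture* of embeddings $\psi_1,\psi_2,\dots$ draws an independent label $J$ with probabilities $\pi_j$ and reports $(J,\psi_J(Z,U))$. Its matrix $D$ is $\sum_j\pi_jD_{\psi_j}$. The next lemma generalizes the coin flip in Example 1.1.

**Lemma 2.5 (One-sided control suffices).** Let $\Psi$ be a family of embeddings and $\delta\ge0$. Suppose that for every $A\in\mathcal A_G$ with $\|A\|_1=1$, some $\psi\in\Psi$ has $\langle A,D_\psi\rangle\le\delta$. Then for every $\delta'>\delta$, a mixture of at most $|E|+1$ members of $\Psi$ has $\max_{ij\in E}|D_{ij}|\le\delta'$. If $\{D_\psi:\psi\in\Psi\}$ is compact, one can take $\delta'=\delta$.

To make $\langle A,D_\psi\rangle$ nonpositive, it suffices to retain the projection of $F$ on the positive eigenspace of $A$. This space has dimension at most $\iota$.

## 3 The size of an unbiased embedding

### 3.1 Counting coordinates

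Dimension is meaningful only under some regularity, since $\mathbb R^p$ can be mapped measurably and injectively into $\mathbb R$. We leave the encoder unrestricted and require regularity of the regressions, which the test has to estimate.

**Definition 3.1 (Dimension).** An embedding has dimension at most $d$ if $V=(J,S)$, where $J$ takes countably many values, $S\in\mathbb R^d$, and $\mathbb E[X\mid V]=g_J(S)$ for locally Lipschitz maps $g_j\colon\mathbb R^d\to\mathbb R^m$.

A *Gaussian linear model* has $Z\sim N(0,I_p)$ and $X=\Theta Z+\varepsilon$, with $\varepsilon\sim N(0,\Gamma)$ independent of $Z$. In such a model, $H_{ij}$ holds if and only if $\Gamma_{ij}=0$.

**Theorem 3.2 (Optimal dimension).** For every graph $G$, the following hold.

(i) There are a Gaussian linear model with $p=\iota$ and $\Gamma=I$, and a matrix $A\in\mathcal A_G$, such that every embedding satisfies

$$\sum_{i,j}A_{ij}\,\mathbb E[\operatorname{Cov}(X_i,X_j\mid V)]=\mathbb E\big\|Z-\mathbb E[Z\mid V]\big\|^2. \tag{2}$$

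In this model, every unbiased embedding determines $Z$ almost surely, and none has dimension below $\iota$.

(ii) Every Gaussian linear model has an unbiased embedding of dimension at most $\iota$. It is a mixture of at most $|E|+1$ linear maps.

(iii) Every Gaussian linear model has an unbiased embedding $V=WZ+W'U$, with $U$ standard normal and no label, of dimension at most $\iota+\sqrt{2|E|}$. On every edge, $X_i\perp\!\!\!\perp X_j\mid V$ is then equivalent to $H_{ij}$. If $p\ge m+\sqrt{2|E|}$, one can take $W'=0$.

(iv) Every Gaussian linear model has an edgewise mean-sufficient embedding of dimension at most $\tau$. If $\Theta$ has rank $m$, none has dimension below $\tau$.

In the model of (i), all hypotheses hold, and a fixed weighted sum of the biases equals the error in reconstructing $Z$. No lossy embedding is unbiased there. By (ii), no model requires a higher dimension. Replacing mean-sufficiency by uncorrelated discarded parts therefore lowers the worst-case dimension from $\tau$ to exactly $\iota$.

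### 3.2 Counting values

Counting values requires neither Gaussianity nor regularity. Let $\mathcal P$ be the class of distributions with $|F_i|\le1$ and $\sigma_{\mathrm{id}}(X_i)\ge1$ for all $i$. Let $\Psi_k$ be the set of embeddings with at most $k$ values.

**Theorem 3.3 (Optimal rates).** There are constants $c,C>0$, depending only on $G$, such that for all $k\ge1$,

$$c\,k^{-2/\iota}\le\sup_{P\in\mathcal P}\inf_{\psi\in\Psi_k}b(\psi)\le C\,k^{-2/\iota},$$

$$c\,k^{-1/\tau^*}\le\sup_{P\in\mathcal P}\inf_{\psi\in\Psi_k}s(\psi)\le C\,k^{-1/\tau^*}.$$

Each lower bound holds for one fixed distribution under which all hypotheses are true.

In the worst case, a bias of $\epsilon$ thus costs $\frac\iota2\log_2(1/\epsilon)+O(1)$ bits, whereas a valid tolerance of $\epsilon$ costs $\tau^*\log_2(1/\epsilon)+O(1)$ bits.

To translate this into rejection probabilities, call $X=F+\varepsilon$ an *additive null model* if $|F_i|\le1$ and $\varepsilon\sim N(0,I_m)$ is independent of $Z$. On each edge, the GCM test rejects when $|\sqrt n\,\bar R/\hat s_R|$ exceeds the standard normal $(1-\alpha/2)$-quantile. Here $\bar R$ and $\hat s_R^2$ are the sample mean and variance of $n$ products of residuals. We give the test the true residuals $X-\mathbb E[X\mid V]$, so that any failure is due to the embedding.

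**Corollary 3.4 (Threshold for validity).**

(i) If $k_n/n^{\iota/4}\to\infty$, every additive null model has embeddings $\psi_n\in\Psi_{k_n}$ for which the rejection probability tends to $\alpha$ on every edge.

(ii) There is an additive null model in which, whenever $k_n/n^{\iota/4}\to0$ and $\psi_n\in\Psi_{k_n}$, the largest rejection probability over the edges tends to one.

For one pair, the threshold is $n^{1/4}$ values. Bringing the smallest valid tolerance down to the sampling error $n^{-1/2}$ takes order $n^{1/2}$ values.

### 3.3 Removing the bias within each value

A mixture lets the biases at different values of $V$ cancel. This helps the residual correlation test, but not a test that examines each value separately. For one pair, the optimal rate can be reached without such cancellation.

**Theorem 3.5 (Conditional bias).** Let $m=2$ and $|F_1|,|F_2|\le1$. For every integer $N\ge1$, some embedding with at most $2N$ values has

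$$\mathbb E\big|\operatorname{Cov}(F_1,F_2\mid V)\big|\le13/N^2.$$

The order $N^{-2}$ cannot be improved. If $X_1,X_2\in\{-1,1\}$ and $H_{12}$ holds, the law of $(X_1,X_2,V)$ is within total variation distance $7/N^2$ of a law with $X_1\perp\!\!\!\perp X_2\mid V$.

For two binary variables, the worst-case rate is therefore the same whether one targets the residual covariance or full conditional independence.

**Remark 3.6.** If the law of $Z$ has no atoms, the finite-valued embeddings above need no noise. By Dvoretzky et al. (1951), any randomized assignment of $Z$ to finitely many cells can be replaced by a deterministic one that preserves the integrals of finitely many given bounded functions over each cell. Apply this to $1$, $F_i$ and $F_iF_j$.

## 4 Comparison with mean-sufficiency

By Section 3, requiring only uncorrelated discarded parts saves a factor $2\tau^*/\iota$ in bits, to leading order, and a factor $\tau/\iota$ in dimension. By Proposition 2.3, neither factor exceeds two. For bipartite graphs, the bits are halved and no coordinate is saved. The following result gives the largest saving in dimension.

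**Theorem 4.1 (Largest saving).** There are absolute constants $c,C>0$ such that for all large $m$,

$$2-C\,\frac{\log\log m}{\log m}\le\max_G\frac{\tau(G)}{\iota(G)}\le2-c\,\frac{\log\log m}{\log m},$$

where $G$ ranges over graphs with $m$ vertices and at least one edge. The lower bound remains true with $\iota+\sqrt{2|E|}$ in place of $\iota$.

The last statement shows that the saving does not depend on labels or on the choice of test. Take the graphs from the lower bound and any Gaussian linear model with $\Theta$ of rank $m$ and $p\ge2m$. By Theorem 3.2(iii), a deterministic linear embedding of dimension at most $(\frac12+o(1))\tau$ preserves the truth value of every $H_{ij}$. By Theorem 3.2(iv), mean-sufficiency for an endpoint of every edge needs dimension $\tau$.

## 5 Discussion

Uncorrelatedness of the discarded parts is a much weaker condition than mean-sufficiency, yet it at most halves the worst-case size of an embedding. Our lower bounds allow full knowledge of the distribution, so they apply to every method of training an embedding on separate data.

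The comparison is between worst cases, and a particular distribution can allow a larger saving. For example, a constant embedding is unbiased if the $F_i$ are uncorrelated. Our constructions use $F$, so they show that the lower bounds are sharp but do not provide a learning procedure. We do not know whether the term $\sqrt{2|E|}$ in Theorem 3.2(iii) is needed, or whether Theorem 3.5 extends to all graphs with the exponent $2/\iota$.

## Appendix A: Proofs

### A.1 Proofs for Section 2

A fractional matching is a vector $y\in[0,1]^E$ with $\sum_jy_{ij}\le1$ for every $i$. We use three standard facts (Schrijver, 2003, Chapter 30):

- The maximum of $\sum_ey_e$ over fractional matchings is $\tau^*$.
- Some maximizer is supported on vertex-disjoint edges of weight $1$ and odd cycles with edge weights $\frac12$.
- Some optimal fractional cover takes values in $\{0,\frac12,1\}$.

Block-diagonal matrices show that $\iota$ is superadditive over vertex-disjoint subgraphs. A single edge has $\iota=1$. The adjacency matrix of an odd cycle of length $\ell$ has the nonzero eigenvalues $2\cos(2\pi j/\ell)$. Taking this matrix or its negative gives $\iota\ge(\ell+1)/2$ for the cycle.

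*Proof of Proposition 2.3.* Superadditivity over the components of the maximizer above gives $\iota\ge\tau^*$. If $C$ is a minimum vertex cover, the quadratic form of any $A\in\mathcal A_G$ vanishes on the vectors supported outside $C$. These form a subspace of dimension $m-\tau$, so $n_+(A)\le\tau$. Finally, $\{i:x_i\ge\frac12\}$ is a vertex cover for every fractional cover $x$, so $\tau\le2\tau^*$. ∎

*Proof of Lemma 2.5.* Let $\mathcal C\subseteq\mathbb R^E$ be the convex hull of the vectors $((D_\psi)_{ij})_{ij\in E}$ for $\psi\in\Psi$. Suppose that its closure misses the cube $[-\delta,\delta]^E$. Strict separation gives $a\in\mathbb R^E$ with $\sum_e|a_e|=1$ and $\inf_{c\in\mathcal C}a^\top c>\delta$. The matrix with entries $A_{ij}=A_{ji}=a_{ij}/2$ then contradicts the assumption.

Hence $\mathcal C$ meets $[-\delta',\delta']^E$, and it meets $[-\delta,\delta]^E$ in the compact case. By Carathéodory's theorem, every point of $\mathcal C$ is a convex combination of at most $|E|+1$ of the generating vectors. ∎

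### A.2 Proof of Theorem 3.2

We use that a countable union of locally Lipschitz images of $\mathbb R^d$ is a Lebesgue null set in $\mathbb R^r$ when $d<r$.

(i) Choose $A\in\mathcal A_G$ with positive eigenvalues $a_1,\dots,a_\iota$ and corresponding orthonormal eigenvectors $q_l$. Let $\Theta$ have columns $q_l/\sqrt{a_l}$, so that $\Theta^\top A\Theta=I_\iota$. Since $\Delta_\psi=\Theta(Z-\mathbb E[Z\mid V])$,

$$\langle A,D_\psi\rangle=\mathbb E[\Delta_\psi^\top A\Delta_\psi]=\mathbb E\big\|Z-\mathbb E[Z\mid V]\big\|^2. \tag{3}$$

Together with (1) and $\langle A,I\rangle=0$, this gives (2). If $\psi$ is unbiased, the left side of (3) is zero, so $Z=\mathbb E[Z\mid V]$. If $\psi$ also has dimension at most $d$, then $Z=\Theta^\top A\,g_J(S)$ almost surely. Since $Z$ has a density on $\mathbb R^\iota$, this forces $d\ge\iota$.

(ii) For an orthogonal projection $\Pi$ of rank at most $\iota$, consider the embedding that reports the coordinates of $\Pi Z$ in a basis of the range of $\Pi$. Its regression is linear, and its matrix is $D=\Theta(I-\Pi)\Theta^\top$. These matrices form a compact set.

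Given $A\in\mathcal A_G$, let $\Pi$ project on the positive eigenspace of $\Theta^\top A\Theta$. Its rank is at most $n_+(A)\le\iota$, and

$$\langle A,D\rangle=\langle\Theta^\top A\Theta,\,I-\Pi\rangle\le0.$$

Lemma 2.5 with $\delta=0$ gives the claim.

(iii) We use the extreme point argument of Pataki (1998), which Tantipongpipat et al. (2019) applied to dimension reduction. After a rotation, we may set aside the coordinates of $Z$ in the kernel of $\Theta$. There are at least $p-m$ of them. On the remaining coordinates, define the compact convex set

$$\mathcal K:=\big\{M:0\preceq M\preceq I,\ \ (\Theta(I-M)\Theta^\top)_{ij}=0\text{ for all }ij\in E\big\}.$$

By (ii), it contains a matrix $\sum_j\pi_j\Pi_j$ of trace at most $\iota$. It therefore has an extreme point $M$ of trace at most $\iota$. At most $\iota$ eigenvalues of $M$ equal one.

Let $t$ be the number of eigenvalues in $(0,1)$. If $t(t+1)/2>|E|$, there is a nonzero symmetric $N$, supported on the span of their eigenvectors, with $(\Theta N\Theta^\top)_{ij}=0$ on all edges. Then $M\pm\epsilon N\in\mathcal K$ for small $\epsilon$, contradicting extremality. Hence $t\le\sqrt{2|E|}$.

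Let $\mu_l$ be the nonzero eigenvalues of $M$, with orthonormal eigenvectors $q_l$, and set

$$V_l:=\sqrt{\mu_l}\,q_l^\top Z+\sqrt{1-\mu_l}\,U_l.$$

These are at most $\iota+t$ independent standard normal variables, and $\operatorname{Cov}(Z\mid V)=I-M$. The embedding is therefore unbiased. The pair $(X,V)$ is jointly Gaussian with $\operatorname{Cov}(X_i,X_j\mid V)=\Gamma_{ij}$ on every edge, which gives the equivalence. Only $t$ noise variables are used. If $p-m\ge\sqrt{2|E|}$, they can be taken from the coordinates set aside.

(iv) For a minimum vertex cover $C$, take $V=(F_i)_{i\in C}$, whose regression is linear. Conversely, let $\psi$ have dimension at most $d$ and $s(\psi)=0$. Then $C:=\{i:(D_\psi)_{ii}=0\}$ is a vertex cover, and $(F_i)_{i\in C}$ is almost surely a subvector of $g_J(S)$. If $\Theta$ has rank $m$, this vector has a density, so $d\ge|C|\ge\tau$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

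*Upper bound for $b$.* Let $N\ge1$ and $A\in\mathcal A_G$ with $\|A\|_1=1$. Let $a_l$ be the positive eigenvalues of $A$, with orthonormal eigenvectors $q_l$. There are at most $\iota$ of them, and $\sum_la_l\le1$ because the trace norm of $A$ is at most $\|A\|_1$.

Divide $[-\sqrt m,\sqrt m]$ into $N$ equal intervals, and let $\psi$ record the interval containing each $q_l^\top F$. Then $\psi\in\Psi_{N^\iota}$ and $q_l^\top D_\psi q_l\le m/N^2$. Since $D_\psi\succeq0$,

$$\langle A,D_\psi\rangle\le\sum_la_l\,q_l^\top D_\psi q_l\le m/N^2.$$

By Lemma 2.5 and $\sigma_\psi(X_i)\ge1$, some embedding with at most $(|E|+1)N^\iota$ values has $b\le2m/N^2$. Taking $N=\lfloor(k/(|E|+1))^{1/\iota}\rfloor$ gives

$$b\le8m\big((|E|+1)/k\big)^{2/\iota}.$$

For $k\le|E|$ this bound also holds, because $b\le1$.

*Upper bound for $s$.* Let $x$ be an optimal fractional cover and $N_i:=\lfloor k^{x_i/\tau^*}\rfloor$. Record which of $N_i$ equal subintervals of $[-1,1]$ contains $F_i$. This uses $\prod_iN_i\le k$ values and gives $D_{ii}\le N_i^{-2}$. Hence $s\le\max_{ij\in E}(N_iN_j)^{-1}\le4k^{-1/\tau^*}$.

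*An entropy bound.* Let $Z$ be uniform on $[0,1]^r$, let $\psi\in\Psi_k$, and put $v_l:=\mathbb E[\operatorname{Var}(Z_l\mid V)]$. The conditional differential entropy of $Z$ given $V$ is $-I(Z;V)\ge-\log k$. By subadditivity, the Gaussian maximum entropy bound and Jensen's inequality, it is at most $\sum_l\frac12\log(2\pi\mathrm e\,v_l)$. Therefore

$$\prod_{l=1}^rv_l\ge(2\pi\mathrm e)^{-r}k^{-2}. \tag{4}$$

Both distributions below are additive null models. They lie in $\mathcal P$ and have $\sigma_\psi^2(X_i)\le2$.

*Lower bound for $b$.* Take $A$ and $\Theta$ from the proof of Theorem 3.2(i). Let $r=\iota$ and $F=\kappa\Theta Z$, with $\kappa>0$ small enough that $|F_i|\le1$. The computation (3) does not use Gaussianity. Together with (4) and the inequality of arithmetic and geometric means, it gives

$$2\|A\|_1\,b(\psi)\ge\langle A,D_\psi\rangle=\kappa^2\sum_lv_l\ge\frac{\kappa^2\iota}{2\pi\mathrm e}\,k^{-2/\iota}.$$

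*Lower bound for $s$.* Let $r=m$ and $F=Z$. Then $D_{ii}=v_i\le1$, and $v_iv_j\le4s(\psi)^2$ on every edge. For a maximum fractional matching $y$,

$$\big(4s(\psi)^2\big)^{\tau^*}\ge\prod_{ij\in E}(v_iv_j)^{y_{ij}}=\prod_iv_i^{\sum_jy_{ij}}\ge\prod_iv_i\ge(2\pi\mathrm e)^{-m}k^{-2}.$$

This proves Theorem 3.3. ∎

*Proof of Corollary 3.4.* On the edge $ij$, the product of residuals is $R=(\Delta_i+\varepsilon_i)(\Delta_j+\varepsilon_j)$, with mean $D_{ij}$. Its variance given $(Z,U)$ is $1+\Delta_i^2+\Delta_j^2$, so $\operatorname{Var}R\ge1$. Since $|\Delta_i|\le2$, its fourth moment is bounded uniformly over embeddings.

Along any sequence of embeddings and edges, Chebyshev's inequality gives $\hat s_R^2/\operatorname{Var}R\to1$ in probability. Lyapunov's theorem then gives $\sqrt n(\bar R-D_{ij})/\hat s_R\to N(0,1)$ in distribution. In (i), the upper bound for $b$ yields embeddings with $\sqrt n\max_{ij\in E}|D_{ij}|\to0$. In (ii), the model from the lower bound has $\sqrt n\max_{ij\in E}|D_{ij}|\to\infty$, and we take an edge attaining the maximum. ∎

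### A.4 Proof of Theorem 3.5

The argument is modelled on the minimax proof that calibrated forecasts exist, due to Hart (see Foster and Vohra, 1998).

Choose $-1=t_1<\dots<t_L=1$ with $L\le2N$ such that each gap $(t_l,t_{l+1})$ has length at most $2/N$ and contains $F_1$ with probability at most $1/N$. The union of $N+1$ equally spaced points and the $j/N$-quantiles of $F_1$, for $1\le j<N$, is such a grid.

An embedding with values in $\{1,\dots,L\}$ is described by weights $w_l(Z)=P(V=l\mid Z)$. Put

$$c_l:=\mathbb E[w_l(Z)(F_1-t_l)],\qquad c_l':=\mathbb E[w_l(Z)(F_1-t_l)F_2].$$

Since $P(V=l)\operatorname{Cov}(F_1,F_2\mid V=l)=c_l'-c_l\,\mathbb E[F_2\mid V=l]$, we have

$$\mathbb E|\operatorname{Cov}(F_1,F_2\mid V)|\le\sum_l(|c_l|+|c_l'|).$$

The attainable vectors $(c,c')$ form a convex set. It suffices to show that its closure meets the $\ell^1$-ball of radius $12/N^2$. By separation, this holds if

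$$\inf_w\sum_l(a_lc_l+a_l'c_l')\le12/N^2\quad\text{for all }a_l,a_l'\in[-1,1].$$

The infimum equals $\mathbb E[\varphi(F_1,F_2)]$, where

$$\varphi(x,y):=\min_l\,(x-t_l)\,u_l(y),\qquad u_l(y):=a_l+a_l'y.$$

If $\varphi(x,y)>0$, then $x$ lies in some gap $(t_l,t_{l+1})$, and $y$ lies in

$$I_l:=\{y\in[-1,1]:u_j(y)>0\text{ for }j\le l,\ \ u_j(y)<0\text{ for }j>l\}.$$

The sets $I_l$ are disjoint intervals. Let $\omega_l$ be the supremum of $\min(|u_l|,|u_{l+1}|)$ over $I_l$, with $\omega_l:=0$ if $I_l$ is empty. The two properties of the grid give

$$\mathbb E[\varphi(F_1,F_2)]\le\frac2{N^2}\sum_l\omega_l.$$

We claim that $\sum_l\omega_l\le6$. If at most one interval is nonempty, this follows from $|u_l|\le2$. Otherwise, let $y\in I_l$ and $y'\in I_{l'}$ with $l'\ne l$. If $l'>l$, then $u_{l+1}$ changes sign between $y$ and $y'$, and if $l'<l$, then $u_l$ does. Both functions are $1$-Lipschitz, so $\omega_l\le\operatorname{diam}(I_l\cup I_{l'})$.

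Pair each nonempty interval, except the rightmost, with the next nonempty interval to its right. The convex hulls of these pairs cover almost every point of $[-1,1]$ at most twice, so their diameters sum to at most $4$. The rightmost interval contributes at most $2$. This proves the claim and the upper bound.

For optimality, let $F_1=F_2=Z$ be uniform on $[0,1]$ and apply (4) with $r=1$.

Finally, under $H_{12}$ we have $\operatorname{Cov}(X_1,X_2\mid V)=\operatorname{Cov}(F_1,F_2\mid V)$. For variables in $\{-1,1\}$,

$$P(x_1,x_2\mid V)-P(x_1\mid V)P(x_2\mid V)=\tfrac14x_1x_2\operatorname{Cov}(X_1,X_2\mid V).$$

The total variation distance to the law with the product of the conditional marginals is thus $\frac12\mathbb E|\operatorname{Cov}(F_1,F_2\mid V)|\le7/N^2$. ∎

### A.5 Graphs without short cycles

**Lemma A.1.** Let $h\ge1$ be an integer. If a graph on $m$ vertices has no cycle of length at most $4h$, then $\iota\le m\big(\frac12+\frac2{2h+1}\big)$.

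Kwan and Wigderson (2023) scale the rows of the matrix to unit length. We scale using the Bethe entropy of matchings (see Vontobel, 2013), which makes a resolvent on the covering tree explicit. The last step is the classical Chebyshev–Markov–Stieltjes construction.

*Proof.* Put $L:=2h+1$ and $\theta:=2/L$, and let $A\in\mathcal A_G$ have rank $r>0$. It has a nonsingular principal $r\times r$ submatrix, which by interlacing has the same numbers of positive and negative eigenvalues. Replace $A$ by this submatrix and $G$ by the graph of its nonzero entries. It suffices to show $n_+(A)\le r(\frac12+\theta)$.

A nonzero term of the determinant gives a permutation $\varsigma$ that moves each vertex along an edge. The weights $z_{ij}:=\frac12(1_{\{\varsigma(i)=j\}}+1_{\{\varsigma(j)=i\}})$ then satisfy $\sum_jz_{ij}=1$ for every $i$.

*Step 1: scaling.* For $y\in[0,1]^E$, put $\eta_i(y):=\sum_jy_{ij}-(1-\theta)$. For $\kappa>0$, let $y^\kappa$ maximize the continuous function

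$$\sum_{e\in E}\big[y_e\log A_e^2-y_e\log y_e+(1-y_e)\log(1-y_e)\big]-\kappa\sum_i\eta_i(y)^2.$$

The first sum is bounded and $\eta((1-\theta)z)=0$, so $\eta(y^\kappa)\to0$ as $\kappa\to\infty$. In particular, $y_e^\kappa<1$ for large $\kappa$. Also $y_e^\kappa>0$, because the right derivative in $y_e$ at zero is $+\infty$. The partial derivatives therefore vanish, which gives

$$y_{ij}^\kappa(1-y_{ij}^\kappa)=(d_iA_{ij}d_j)^2,\qquad d_i:=\exp\big(-\tfrac12-\kappa\,\eta_i(y^\kappa)\big).$$

The matrices $(d_iA_{ij}d_j)$ are bounded, and by Sylvester's law each has $n_+(A)$ positive eigenvalues. Passing to a convergent subsequence, we obtain $y\ge0$ and $M\in\mathcal A_G$ with

$$M_e^2=y_e(1-y_e),\qquad\sum_jy_{ij}=1-\theta, \tag{5}$$

such that $M$ has at least $n_+(A)$ nonnegative eigenvalues.

*Step 2: the covering tree.* Fix a vertex $o$, and let $T$ be the rooted tree of non-backtracking walks from $o$. Its edges inherit the weights $M_e$ and $y_e$. Write $e(v)$ for the edge from $v$ to its parent, with $y_{e(o)}:=0$.

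The weighted adjacency operator $M_T$ on $\ell^2(T)$ is the sum of the parent-to-child operator and its adjoint. Each has norm at most one, because $\sum_jM_{ij}^2\le1$. Hence $\|M_T\|\le2$.

With $\mathrm i=\sqrt{-1}$, define $\phi(o):=1$ and

$$\phi(v):=\frac{\mathrm iM_{e(v)}}{1-y_{e(v)}}\,\phi(\text{parent of }v).$$

By (5), the children of $v$ contribute $(1-\theta-y_{e(v)})\phi(v)$ to $-\mathrm i(M_T\phi)(v)$. The parent, if there is one, contributes $-(1-y_{e(v)})\phi(v)$. Hence

$$(\theta-\mathrm iM_T)\phi=\delta_o,$$

where $\delta_o$ is the indicator of the root. Next, put $f(v):=(1-y_{e(v)})|\phi(v)|^2$. By (5), the sum of $f$ over the children of $v$ is $f(v)-\theta|\phi(v)|^2$. Summing over the levels of the tree gives $\theta\|\phi\|^2\le f(o)=1$.

Let $K$ be the even polynomial of degree $2h$ with $K(2\sin t)=\sin(Lt)/(L\sin t)$. It satisfies $K(0)=1$, and on $[-2,2]$ we have $|K(x)|\le1$ and $|xK(x)|\le\theta$. By the spectral theorem,

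$$\|K(M_T)\delta_o\|^2\le\sup_{|x|\le2}K(x)^2(\theta^2+x^2)\;\|\phi\|^2\le2\theta.$$

The edges of a closed walk of length at most $4h$ in $G$ form a tree. Such a walk therefore has even length and lifts to a closed walk in $T$. It follows that $(K(M)^2)_{oo}=\|K(M_T)\delta_o\|^2$. Summing over $o$, we obtain

$$\operatorname{tr}K(M)^2\le2\theta r,\qquad\operatorname{tr}M^j=0\ \text{ for odd }j\le4h. \tag{6}$$

*Step 3: a polynomial majorant.* The zeros of $K$ are $\pm x_j$, where $x_j=2\sin(\pi j/L)$ for $1\le j\le h$. Let $Q$ be the Hermite interpolant of degree at most $4h$ with

$$Q(0)=Q(x_j)=1,\qquad Q(-x_j)=0,\qquad Q'(\pm x_j)=0.$$

By Rolle's theorem, $Q'$ also vanishes in each of the $h$ gaps between $0,x_1,\dots,x_h$ and in each of the $h-1$ gaps between $-x_h,\dots,-x_1$. This gives $4h-1$ zeros of $Q'$, so all are simple and there are no others.

Now $Q$ increases on $[-x_1,0]$, and $Q'$ changes sign at each zero. The local minima of $Q$ are therefore exactly the points $\pm x_j$, and $Q$ grows beyond the outermost ones. Hence $Q\ge1_{[0,\infty)}$ on $\mathbb R$.

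The polynomial $Q(x)+Q(-x)-1$ has degree at most $4h$, has double zeros at $\pm x_j$, and equals one at zero. It thus equals $K(x)^2$. By (6),

$$n_+(A)\le\operatorname{tr}Q(M)=\tfrac r2+\tfrac12\operatorname{tr}K(M)^2\le r\big(\tfrac12+\theta\big).\qquad∎$$

### A.6 Proof of Theorem 4.1

*Lower bound.* We use the deletion argument of Erdős (1959). Let $h$ be the largest integer with $h^{8h}\le m/8$, so that $h$ is of order $\log m/\log\log m$. Include each possible edge independently with probability $h^2/m$.

The expected number of cycles of length at most $4h$ is at most $\sum_{\ell=3}^{4h}h^{2\ell}/(2\ell)\le m/8$. The expected number of edges is at most $h^2m/2$. By Markov's inequality, with probability at least $\frac12$ there are at most $m/2$ such cycles and at most $2h^2m$ edges. For $a=\lceil m/h\rceil$ and large $m$, the probability of an independent set of size $a$ is at most

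$$\binom ma\Big(1-\frac{h^2}m\Big)^{a(a-1)/2}\le\big(\mathrm e\,h\,\mathrm e^{-h/4}\big)^a\to0.$$

Fix a graph that satisfies both counts and has no such independent set. Delete a vertex from each short cycle. The remaining $m'\ge m/2$ vertices span a graph with

$$\tau\ge m'-m/h\ge m'(1-2/h).$$

Lemma A.1 gives $\iota\le m'(\frac12+\frac1h)$, and $\sqrt{2|E|}\le2h\sqrt m\le m'/h$ for large $m$. Therefore

$$\frac\tau{\iota+\sqrt{2|E|}}\ge\frac{2(1-2/h)}{1+4/h}\ge2-\frac{12}h.$$

Adding isolated vertices restores the number of vertices to $m$ and changes none of these quantities.

*Upper bound.* We adapt the vertex cover algorithm of Bar-Yehuda and Even (1985) and Monien and Speckenmeyer (1985). Let $h\ge2$ be the least integer with $h^h\ge m$, again of order $\log m/\log\log m$.

Remove vertex-disjoint odd cycles of length at most $2h-1$ until none remains, and put all their vertices in the cover. Each such cycle has length $\ell\le(2-\frac1h)\frac{\ell+1}2$. Call the remaining induced graph $G'$.

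We claim that every induced subgraph of $G'$ has an independent set containing at least a fraction $1/(h+2)$ of its vertices. Let $L_0,L_1,\dots$ be the distance layers around one of its vertices, with $L_{-1}:=\emptyset$. Let $j\ge0$ be the first index with $|L_{j+1}|\le h|L_j|$. Then $j\le h-1$, since otherwise $|L_h|>h^h\ge m$. The layer $L_j$ is independent, because an edge inside it would give an odd cycle of length at most $2j+1$. Select $L_j$ and delete $L_{j-1}\cup L_j\cup L_{j+1}$, which contains all its neighbours and has at most $(h+2)|L_j|$ vertices. Repeating this proves the claim.

Take an optimal fractional cover of $G'$ with values in $\{0,\frac12,1\}$. Let $C_1$ and $C_{1/2}$ be the sets of vertices with values $1$ and $\frac12$. The claim gives an independent set $I\subseteq C_{1/2}$, and $C_1\cup(C_{1/2}\setminus I)$ is a vertex cover of $G'$. Its size is at most

$$|C_1|+\Big(1-\frac1{h+2}\Big)|C_{1/2}|\le\Big(2-\frac1h\Big)\tau^*(G').$$

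Summing over the removed cycles, and using $\tau^*(G')\le\iota(G')$ and superadditivity,

$$\tau(G)\le\Big(2-\frac1h\Big)\Big(\sum_{\text{cycles}}\frac{\ell+1}2+\iota(G')\Big)\le\Big(2-\frac1h\Big)\iota(G).\qquad∎$$

## References

R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25, 1985.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data. arXiv:2107.05824, 2021.

Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.

D. M. Cvetković. Graphs and their spectra. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.*, 354, 1971.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

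P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11, 1959.

D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85, 1998.

V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. arXiv:2205.01773, 2022.

M. Kwan and Y. Wigderson. The inertia bound is far from tight. arXiv:2312.04925, 2023.

B. Monien and E. Speckenmeyer. Ramsey numbers and an approximation algorithm for the vertex cover problem. *Acta Informatica*, 22, 1985.

L. Ning, T. T. Georgiou, A. Tannenbaum, and S. P. Boyd. Linear models based on noisy data and the Frisch scheme. *SIAM Review*, 57, 2015.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23, 1998.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48, 2020.

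M. Simnacher, G. Keilbar, B. König, C. Lippert, and S. Greven. Embedded conditional independence tests for large language model generated text with an application to German parliament speeches. arXiv:2609.00946, 2026.

Q. Tang, S. Zhang, and C. Elphick. Inertia, independence and expanders. arXiv:2505.07305, 2025.

U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *Advances in Neural Information Processing Systems*, 32, 2019.

N. Thams and A. R. Lundborg. Embedding-bias in conditional independence testing. arXiv:2610.11584, 2026.

P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Transactions on Information Theory*, 59, 2013.
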